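\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\ii}{\mathrm i}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Assumption}[Theorem]{Assumption}

\title{Solving Nonlinear PIDEs with Analytic Periodic Interactions\\ in Polynomial Time, up to a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonlinear partial integro-differential equations (PIDEs) on the $d$-dimensional torus in which each coordinate has its own L\'evy noise, Hamiltonian term and nonlinear jump term, so that the nonlinearity grows with $d$. We assume analytic nonlinearities, a nondecreasing jump response, and trigonometric data obeying a dimension-free analytic bound in each coordinate. For horizons below an explicit threshold, a randomized algorithm computes a cosine network that is within $\varepsilon$ of the solution everywhere, at a cost polynomial in the input size and $1/\varepsilon$. Ellipticity, convexity and finite jump activity are not needed. Without a source term the threshold is sharp in the worst case: if it is exceeded by any fixed factor, approximating a single value becomes NP-hard. For interactions on a graph of bounded degree, the network is a fixed linear combination of logarithmically many networks whose output layers are trained by the single-jump solver INEUS. One training run suffices under an explicit weak-interaction condition. The bounds account for approximation, sampling and optimization errors.
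\end{abstract}

\section{Introduction}

Nonlinear PIDEs describe the control of systems that move by jumps. Their dimension is often large because the system has many components, each with its own source of randomness. A dealer quoting prices for $d$ bonds, for instance, controls $d$ streams of trades that are coupled through the risk of the portfolio \cite{GM}. The equation then has one nonlinear term per component, and its solution is of size $d$. This paper asks when such an equation can be solved in polynomial time, and whether a trained network can do it.

\paragraph{Monte Carlo methods.}
Multilevel Picard methods overcome the curse of dimensionality for PIDEs that are nonlinear in the solution \cite{NW} and for heat equations with gradient-dependent nonlinearities \cite{HJK}; see also \cite{PT}. The bounds in \cite{NW,HJK} grow exponentially with the Lipschitz constant of the nonlinearity. For a sum of $d$ terms $H(\partial_l u)$, even the Euclidean Lipschitz constant is of order $\sqrt d$, so these bounds are not polynomial. Special structure can help. First-order equations can be treated by variational formulas or characteristics \cite{DO}, and some quadratic equations reduce to log-concave integration \cite{AK}. Neither reduction applies to a general Hamiltonian with noise or to a general nonlinear jump term.

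\paragraph{Neural solvers.}
Networks of polynomial size are known to approximate solutions of linear and semilinear PIDEs \cite{GS,NNW}, but these results do not concern training. Dupret, Gallon and Cheridito \cite{INEUS} introduced INEUS, which regresses a network on frozen targets containing a single sampled jump. They report accurate global solutions in dimension $100$. Their theory treats linear equations with exact regression, and they leave open nonlinear equations, infinite activity, and the sampling, approximation and optimization errors. Related iterations have been analyzed in the infinite-width limit for monotone PDEs \cite{CJS}, and for convex function classes under ellipticity \cite{Mou}.

\paragraph{Interacting systems.}
For decision problems on networks, decay of correlations allows one to restrict each computation to a ball in the interaction graph \cite{GGW,QWL}. Storing a general function on such a ball costs an exponential of its volume. For partition functions much more is known: there are polynomial algorithms based on analytic continuation \cite{Bar,PR} and sharp computational thresholds \cite{Weitz,Sly}. Analytic continuation has also been applied to linear quantum dynamics \cite{WA}.

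\paragraph{Contributions.}
We prove results of this kind for the nonlinear PIDEs \eqref{pide}. They are posed on the torus, with independent noise in each coordinate, analytic nonlinearities, a nondecreasing jump response, and data satisfying the analytic bound \eqref{data}.
\begin{itemize}
\item If the horizon $T$ is below an explicit time $T_*$, the solution can be approximated uniformly in space and time at polynomial cost (Theorem~\ref{thm:main}). All coordinates may interact with each other, the Hamiltonian may be nonconvex, and the noise may be degenerate or of infinite activity.
\item If the interactions follow a graph of bounded degree, the network can be obtained by extrapolating from logarithmically many INEUS runs. For weak interactions one run suffices (Theorem~\ref{thm:train}). Each run is plain mini-batch gradient descent on an output layer, started from zero.
\item For equations without source term, $T_*$ cannot be replaced by $\vartheta T_*$ for any $\vartheta>1$ without making the problem NP-hard (Theorem~\ref{thm:hard}).
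\end{itemize}
The main step is to show that the solution is holomorphic in the amplitude of the data, on a neighborhood of $[0,1]$ that does not shrink with $d$. For this we combine the maximum principle with a Hamilton--Jacobi majorant of the type used by Brydges and Kennedy \cite{BK}. The extrapolation follows Barvinok's interpolation method \cite{Bar}. We also use shrinking radii of analyticity, as in \cite{LO}, and random sparsification, as in \cite{Barron,LW}. The appendix contains the algorithms and all proofs.

\section{INEUS for interacting systems}

Let $\T=\R/2\pi\mathbb Z$, let $\mathbf e_l$ be the $l$-th unit vector, and write $\Delta_{l,y}v(x)=v(x+y\mathbf e_l)-v(x)$. We consider
\begin{equation}\label{pide}
\cA[u]:=\partial_tu+\cH[u]+f=0\quad\text{on }[0,T)\times\T^d,\qquad u(T,\cdot)=\varphi,
\end{equation}
where
\[
\cH[v]=\sum_{l=1}^d\Big(\frac{\sigma^2}{2}\partial_l^2v+H(\partial_lv)+\int\big[\ell(\Delta_{l,y}v)-y\,\partial_lv\big]\nu(dy)\Big).
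\]
A solution always means a classical solution in $C^{1,2}([0,T]\times\T^d)$. There is at most one, by Lemma~\ref{lem:max}.

\begin{Assumption}\label{as:coef}
We have $\sigma\ge0$, and $\nu$ is a measure on $[-\pi,\pi]\setminus\{0\}$ with $m_2:=\int y^2\nu(dy)<\infty$. The functions $H,\ell:\R\to\R$ are real analytic, with $H(0)=\ell(0)=0$, $\ell'(0)=1$ and $\ell'\ge0$.
\end{Assumption}

For example, the choice
\begin{equation}\label{hjb}
H(p)=-\eta\sigma^2p^2/2,\qquad \ell(z)=(1-e^{-\eta z})/\eta
\end{equation}
gives the Hamilton--Jacobi--Bellman nonlinearity of \cite{INEUS}, here with separate jumps in each coordinate.

The coordinates interact through $\varphi$ and $f$. We assign a size $|k|$ to each frequency $k\in\mathbb Z^d$ in one of two ways.
\begin{itemize}
\item In the \emph{general case}, $|k|=|k|_1=\sum_i|k_i|$.
\item In the \emph{local case}, a graph on $\{1,\dots,d\}$ of maximum degree at most $D\ge1$ is given. Then $|k|=|k|_1+c(k)$, where $c(k)\in[0,\infty]$ is the least number of edges of a connected subgraph containing the support of $k$, and $c(0)=0$.
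\end{itemize}
For $v=\sum_k\hat v(k)e^{\ii k\cdot x}$, define the seminorms
\[
\|v\|_{r,i}=\sum_k|k_i|\,e^{r|k|}\,|\hat v(k)|,\qquad \|v\|_r=\max_{1\le i\le d}\|v\|_{r,i}.
\]

\begin{Assumption}\label{as:data}
The data $\varphi,f$ are real trigonometric polynomials of mean zero, given by lists of at most $S_0$ coefficients. For some $r,B>0$,
\begin{equation}\label{data}
\|\varphi\|_r+T\|f\|_r\le B.
\end{equation}
\end{Assumption}

Nonzero means would only add an affine function of $t$ to the solution. Condition \eqref{data} limits the interactions of each single coordinate, so $\|\varphi\|_\infty$ may be of order $d$. For symmetric weights $w_{ij}$ with $w_{ii}=0$, the pair interaction
\begin{equation}\label{pair}
\varphi(x)=\sum_{i<j}w_{ij}\cos(x_i-x_j),\qquad W=\max_i\sum_j|w_{ij}|,
\end{equation}
has $\|\varphi\|_r=We^{2r}$ in the general case. In the local case $\|\varphi\|_r=We^{3r}$ if $w$ is supported on the edges.

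\paragraph{Constants and cost.}
Constants and polynomials may depend on $T,\sigma,\nu,H,\ell,r,B$, on the bounds $J_\varphi,J_f,J_*$ introduced below, and in the local case on $D$. They do not depend on $d$ or otherwise on the data. We charge unit cost for real arithmetic, elementary functions, uniform random numbers and the fixed one-dimensional coefficients. The last item means values and Taylor coefficients of $H$ and $\ell$, the symbol and moments of $\nu$, and draws from the normalized measures $|y|^q\nu(dy)$, $q\ge2$.

\paragraph{The network.}
Let $\Lambda_n=\{k:|k|\le n\}$. Let $V_n$ be the space of real trigonometric polynomials with frequencies in $\Lambda_n$, and let $P$ be the orthogonal projection onto $V_n$. Denote by $(\phi_p)$ its orthonormal basis consisting of $1$ and the neurons $\sqrt2\cos(k\cdot x)$, $\sqrt2\sin(k\cdot x)$. Put
\[
N=\lceil de^{rn}\rceil,\qquad h=T/N,\qquad t_j=T-jh,
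\]
and let $\chi_j$ be the piecewise linear hat function at $t_j$. We train the weights $\theta$ of
\begin{equation}\label{net}
u_\theta(t,x)=P\varphi(x)+\sum_{j=1}^N\chi_j(t)\sum_p\theta_{j,p}\phi_p(x).
\end{equation}
Its derivative in $t$ is taken from the right. More generally, a \emph{cosine network} is a trigonometric polynomial in $x$ whose coefficients are continuous and piecewise linear in $t$.

\paragraph{The single-jump target.}
Draw $l$ uniformly from $\{1,\dots,d\}$ and $y$ from $y^2\nu(dy)/m_2$, and set
\[
\mathcal G_\xi(t,x,l,y,v)=v+\xi\Big[\partial_tv+f+d\Big(\frac{\sigma^2}2\partial_l^2v+H(\partial_lv)+\frac{m_2}{y^2}\big(\ell(\Delta_{l,y}v)-y\partial_lv\big)\Big)\Big].
\]
The jump term is omitted if $\nu=0$. The mean of this target is $v+\xi\cA[v]$, and for smooth $v$ it is bounded even when $\nu$ is infinite. Algorithm~1 in Appendix~\ref{app:algo} takes one gradient step on the squared distance to each frozen target. It samples $x$ uniformly and $t$ from the knots $t_j$, so no path is simulated.

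\section{Convergence analysis}

Assumptions~\ref{as:coef} and~\ref{as:data} are in force throughout this section.

\subsection{Weak interactions}

Let $H_q,\ell_q$ be the Taylor coefficients of $H,\ell$ at zero, and put
\[
\kappa_q=|H_q|+|\ell_q|\int|y|^q\nu(dy),\qquad \Gamma(z)=\sum_{q\ge2}q\kappa_qz^{q-1}.
\]
We call the interactions \emph{weak} if
\begin{equation}\label{weak}
8\,T\,\Gamma(2B)\le r.
\end{equation}
This holds for any $T$ if $B$ is small. When $H$ and $\ell$ are entire, it also holds for any $B$ if $T$ is small. The dimension does not enter.

\begin{Theorem}\label{thm:train}
Assume \eqref{weak} in the local case. Then \eqref{pide} has a solution $u$, and there are constants $n_0,C$ with the following property. For $n\ge n_0$ and $\delta\in(0,1)$, Algorithm~1 with batch size $M=\lceil C^nd^9\log(2/\delta)\rceil$ returns, with probability at least $1-\delta$, a network satisfying
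\begin{equation}\label{err}
\|u_\theta-u\|_\infty+\|\cA[u_\theta]\|_\infty\le C\,d\,e^{-rn/4}.
\end{equation}
In particular, uniform error $\varepsilon\in(0,1)$ is reached at a cost polynomial in $d$, $S_0$, $1/\varepsilon$ and $\log(1/\delta)$.
\end{Theorem}

In the general case $\Lambda_n$ is too large to enumerate. Algorithm~2 therefore draws a new set of neurons at each time step, in place of the regression.

\begin{Proposition}\label{prop:dense}
Assume \eqref{weak} in the general case. Then \eqref{pide} has a solution $u$. For $\varepsilon,\delta\in(0,1)$ and suitable parameters, Algorithm~2 returns a cosine network $U$ with $\|U-u\|_\infty\le\varepsilon$ with probability at least $1-\delta$. Its cost is polynomial in $d$, $S_0$, $1/\varepsilon$ and $\log(1/\delta)$.
\end{Proposition}

\subsection{Dimension-free analyticity}

To go beyond \eqref{weak}, we use the Dobrushin-type seminorm
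\[
[v]=\max_i\sum_{j=1}^d\|\partial_i\partial_jv\|_\infty
\]
and fix bounds $J_\varphi\ge[\varphi]$ and $J_f\ge[f]$. For $q\ge2$ let
\[
K_q=\sup_{|p|\le B}|H^{(q)}(p)|+\int|y|^q\sup_{|z|\le B|y|}|\ell^{(q)}(z)|\,\nu(dy),\qquad K=K_2 .
\]
The threshold is the blow-up time of the Riccati equation $\dot a=Ka^2+J_f$, $a(0)=J_\varphi$, namely
\[
T_*=\int_{J_\varphi}^\infty\frac{da}{Ka^2+J_f}.
\]
For $J_f=0$, the condition $T<T_*$ reads $KJ_\varphi T<1$. Write $u_s$ for the solution with data $(s\varphi,sf)$.

\begin{Proposition}\label{prop:anal}
Assume one of the following.
\begin{enumerate}
\item[(a)] $T<T_*$.
\item[(b)] For every $s\in[0,1]$ the solution $u_s$ exists, and $[u_s(t,\cdot)]\le J_*$ for all $t$.
\end{enumerate}
Then $u_s$ exists for all $s\in[0,1]$. Moreover, there are constants $\rho,C>0$ such that, for every $(t,x)$, the map $s\mapsto u_s(t,x)$ extends holomorphically to
\[
\Omega_\rho=\{s\in\mathbb C:\operatorname{dist}(s,[0,1])<\rho\}
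\]
and is bounded there by $Cd$.
\end{Proposition}

\subsection{A polynomial-time algorithm}

For small $s$ the data $(s\varphi,sf)$ are weakly interacting. The next lemma recovers $u_1$ from these problems.

\begin{Lemma}\label{lem:extra}
For $\rho>0$ and $\bar s\in(0,1]$ there are $C<\infty$ and $\omega\in(0,1)$ with the following property. For each $m\ge1$ there are explicit nodes $s_0,\dots,s_m\in[0,\bar s]$ and real weights $c_0,\dots,c_m$ with $\sum_j|c_j|\le C^m$ such that
\[
\Big|F(1)-\sum_{j=0}^mc_jF(s_j)\Big|\le C\omega^m\sup_{\Omega_\rho}|F|
\]
for every holomorphic function $F$ on $\Omega_\rho$.
\end{Lemma}

\begin{Theorem}\label{thm:main}
Assume $T<T_*$, or alternatively condition (b) of Proposition~\ref{prop:anal}. Let $\varepsilon,\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] In the general case, a randomized algorithm returns a cosine network $U$ such that, with probability at least $1-\delta$,
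\[
\sup_{[0,T]\times\T^d}|U-u|\le\varepsilon .
\]
Its cost is polynomial in $d$, $S_0$, $1/\varepsilon$ and $\log(1/\delta)$.
\item[(ii)] In the local case, the same holds with $U=\sum_{j=0}^mc_jU_j$ and $m=O(\log(2d/\varepsilon))$. Here $U_j$ is trained by Algorithm~1 on the data $(s_j\varphi,s_jf)$.
\end{enumerate}
\end{Theorem}

\section{Sharpness of the threshold}

\paragraph{A worked example.}
Take $H(p)=-p^2/2$, $\nu=0$, $f=0$, any $\sigma\ge0$, and the terminal condition \eqref{pair}. Then $K=1$ and $[\varphi]\le2W$, so Theorem~\ref{thm:main} applies when $TW<1/2$. In the local case, the choice $r=1/3$ shows that a single INEUS run suffices when $TW\le1/(48e)$.

\paragraph{Hardness above the threshold.}
The constant $1$ in the condition $KJ_\varphi T<1$ is optimal, already for the nonlinearity \eqref{hjb}.

\begin{Theorem}\label{thm:hard}
For every $\vartheta>1$ there are $\eta,y_0,c,B,J_\varphi>0$ with the following property. Let $T=1$ and $f=0$. Fix any $\sigma\ge0$ and any symmetric $\nu$ supported in $[-y_0,y_0]$ with $\sigma^2+m_2=1/\eta$, and let $H,\ell$ be given by \eqref{hjb}. Then $KJ_\varphi T\le\vartheta$, and it is NP-hard to approximate $u(0,0)$ within $c\,d$.

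The input is a $3$-regular graph on $d$ vertices and a terminal condition $\varphi$ with rational coefficients and $O(d)$ terms. It satisfies $[\varphi]\le J_\varphi$, and \eqref{data} holds in the local case with $r=1$.
\end{Theorem}

The noise in this theorem may be Brownian, compound Poisson or of infinite activity.

\section{Conclusions, limitations and future work}

For the class \eqref{pide} with analytic periodic data, a Riccati equation gives a horizon up to which the solution can be computed uniformly in polynomial time. Without a source term, this horizon is optimal in the worst case. For local interactions, the computation can be carried out by single-jump gradient steps followed by a fixed linear extrapolation.

The results have several limitations. The noise acts on each coordinate separately, and the coefficients do not depend on $x$. Only the output layer is trained, and a single INEUS run is shown to converge only under \eqref{weak}. The polynomial exponents are large, and our bounds on them deteriorate as $T\uparrow T_*$. The upper bounds count real-number operations, whereas Theorem~\ref{thm:hard} refers to the usual Turing model. Controlled volatility, nonanalytic nonlinearities and trained hidden layers remain open.

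\appendix
\section{Algorithms}\label{app:algo}

\subsection{Algorithm 1: INEUS}

Set $\theta=0$ in \eqref{net} and $\xi=h/2$. Repeat the following $16N$ times.
\begin{enumerate}
\item Draw $M$ independent samples $(t^b,x^b,l^b,y^b)$ with independent components. Here $t^b$ is uniform on $\{t_1,\dots,t_N\}$, $x^b$ is uniform on $\T^d$, and $(l^b,y^b)$ is as in Section~2.
\item Compute and freeze the targets $G^b=\mathcal G_\xi(t^b,x^b,l^b,y^b,u_\theta)$.
\item Take one gradient step of size $N/2$ on the loss $M^{-1}\sum_b(u_\theta(t^b,x^b)-G^b)^2$.
\end{enumerate}
This is the algorithm of \cite{INEUS} with one gradient step per target and no Polyak relaxation.

\subsection{Algorithm 2: resampling of neurons}

Split $\cH=\cL+\cN$, where the linear part is given by $\cL e^{\ii k\cdot x}=-\psi_ke^{\ii k\cdot x}$ with
\[
\psi_k=\sum_l\Big(\frac{\sigma^2}2k_l^2-\ii H_1k_l+\int(1-e^{\ii k_ly}+\ii k_ly)\,\nu(dy)\Big).
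\]
Under \eqref{weak}, if $\|\partial_lv\|_\infty\le2B$ for all $l$, then
\begin{equation}\label{series}
\cN[v]=\sum_l\sum_{q\ge2}\Big(H_q(\partial_lv)^q+\ell_q\int(\Delta_{l,y}v)^q\nu(dy)\Big).
\end{equation}
Multiplying out expresses $v-\hat v(0)+h(\cH[v]+f)$ as a superposition of terms $c\,e^{\ii k\cdot x}$ of four types:
\[
c=(1-h\psi_k)\hat v(k)\ \ (k\ne0),\qquad c=h\hat f(k),
\]
\[
c=hH_q\prod_{\alpha=1}^q\ii k^\alpha_l\hat v(k^\alpha),\qquad
c=h\ell_q\prod_{\alpha=1}^q\big[(e^{\ii k^\alpha_ly}-1)\hat v(k^\alpha)\big]\,\nu(dy).
\]
In the last two, $k=k^1+\dots+k^q$, and we keep only $q\le n$. Give the first three types the mass $\bar c=|c|$. Give the fourth the mass $\bar c=h|\ell_q||y|^q\prod_\alpha|k_l^\alpha\hat v(k^\alpha)|\,\nu(dy)$, which is at least $|c|$. Let $Z$ be the total mass. A term can be drawn from $\bar c/Z$ by choosing its type, then $l$ and $q$ where relevant, and then $y,k^1,\dots,k^q$ independently.

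Set $v_0=P\varphi$. For $j=1,\dots,N$, draw $S$ independent terms for $v=v_{j-1}$ and put
\[
v_j(x)=\hat v_{j-1}(0)+\frac ZS\sum_{b=1}^S\operatorname{Re}\Big(\frac{c_b}{\bar c_b}e^{\ii k_b\cdot x}\Big)\mathbf 1_{\{|k_b|\le n\}}.
\]
The sum is omitted if $Z=0$. Return $U=\sum_{j=0}^N\chi_jv_j$.

\section{Proof of theoretical results}

We use the reversed time $\tau=T-t$, so that $\cA[v]=-\partial_\tau v+\cH[v]+f$. The constant $C$ may change from line to line.

\subsection{Auxiliary estimates}

\begin{Lemma}\label{lem:max}
Let
\[
\cM g=\sum_l\Big(\frac{\sigma^2}2\partial_l^2g+b_l\partial_lg+\int\big[c_l\,\Delta_{l,y}g-y\partial_lg\big]\nu(dy)\Big),
\]
where $b_l=b_l(\tau,x)$, and $c_l=c_l(\tau,x,y)\ge0$ satisfies $c_l=1+O(|y|)$. Let $g$ be continuous, $C^2$ in $x$ and left-differentiable in $\tau$. If $|\partial_\tau g-\cM g|\le\beta(\tau)$ with $\beta$ continuous, then $\|g(\tau)\|_\infty\le\|g(0)\|_\infty+\int_0^\tau\beta$. For two functions $v,v'$ of this regularity,
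\begin{equation}\label{comp}
\|v-v'\|_\infty\le\|(v-v')|_{\tau=0}\|_\infty+T\|\cA[v]-\cA[v']\|_\infty .
\end{equation}
\end{Lemma}

\begin{proof}
At a spatial maximum of $g$ we have $\cM g\le0$. So, for $\epsilon>0$, the function $g-\int_0^\tau\beta-\epsilon\tau$ cannot attain its maximum at a positive time, where its left derivative would be negative. The same applies to $-g$. For \eqref{comp}, observe that $\cH[v]-\cH[v']=\cM(v-v')$, with difference quotients of $H$ and $\ell$ as coefficients.
\end{proof}

We record a consequence for later use.

\medskip\noindent\textbf{Closure.}
Let $v^{(m)}$ be continuous and piecewise $C^1$ in time, with spatial derivatives of each positive order bounded uniformly in $m$. Suppose that $\cA[v^{(m)}]\to0$ and $v^{(m)}|_{\tau=0}\to\varphi$ uniformly. By \eqref{comp} the sequence converges uniformly, and by interpolation so do its spatial derivatives. Passing to the limit in the time-integrated equation shows that the limit solves \eqref{pide}.
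\medskip

Until the end of Section~\ref{sec:dense} we assume \eqref{weak} and put
\[
\gamma=\frac r{8T},\qquad r_j=r-4\gamma jh\in[r/2,r],\qquad \|v\|_W=\sum_k|\hat v(k)|.
\]
Thus $\Gamma(2B)\le\gamma$. We have $\operatorname{Re}\psi_k\ge0$, $|\psi_k|\le C\sum_lk_l^2$ and $h\le Te^{-rn}$. Hence, for $n\ge n_0$,
\begin{equation}\label{small}
|1-h\psi_k|\le1+\tfrac12h^2|\psi_k|^2\le1+h\gamma\quad(k\in\Lambda_n),\qquad h\gamma n\le\tfrac1{16}.
\end{equation}
We apply the seminorms also to nonnegative sequences $a=(a_k)$, and define the increasing map
\[
Q(a)_k=\sum_l\sum_{q\ge2}\kappa_q\sum_{k^1+\dots+k^q=k}\ \prod_{\alpha=1}^q|k_l^\alpha|\,a_{k^\alpha}.
\]

\begin{Lemma}\label{lem:four}
Let $r'\in[r/2,r]$. If $\|a\|_{r'}\le2B$, then for each $i$,
\begin{equation}\label{Q}
\|Q(a)\|_{r',i}\le\gamma\sum_k|k_i|\,|k|\,e^{r'|k|}a_k.
\end{equation}
If $v,v'\in V_n$ and $\|v\|_{r/2},\|v'\|_{r/2}\le2B$, then $|\widehat{\cN[v]}|\le Q(|\hat v|)$ and
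\begin{equation}\label{lip}
\|\cN[v]-\cN[v']\|_W\le\gamma n\|v-v'\|_W,\qquad \|\cH[v]+f\|_W\le Cd.
\end{equation}
Finally, every $g$ satisfies
\begin{equation}\label{tail}
\|(I-P)g\|_W\le de^{-r'n}\|g\|_{r'}.
\end{equation}
\end{Lemma}

\begin{proof}
In a nonzero term of $Q(a)$, the site $l$ lies in the support of every $k^\alpha$. Connected subgraphs with a common vertex have a connected union. So in both the general and the local case, $|k^1+\dots+k^q|\le\sum_\alpha|k^\alpha|$. Together with $|k_i|\le\sum_\alpha|k_i^\alpha|$, this gives
\[
\|Q(a)\|_{r',i}\le\sum_l\sum_{q\ge2}q\kappa_q\|a\|_{r',l}^{q-1}\sum_k|k_i||k_l|e^{r'|k|}a_k .
\]
Since $\sum_l|k_l|\le|k|$, we obtain \eqref{Q}.

The coefficient bound follows from \eqref{series} and $|e^{\ii k_ly}-1|\le|k_ly|$. The norm $\|\cdot\|_W$ is submultiplicative, so telescoping the powers in \eqref{series} gives
\[
\|\cN[v]-\cN[v']\|_W\le\Gamma(2B)\sum_l\|\partial_l(v-v')\|_W .
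\]
This proves the first part of \eqref{lip}. With $v'=0$ it also gives $\|\cN[v]\|_W\le2\gamma Bd$. Further, $\|\cL v\|_W\le C\sum_{l,k}k_l^2|\hat v(k)|\le Cd$. The bounds $\|f\|_W\le d\|f\|_r$ and \eqref{tail} hold because $\sum_i|k_i|\ge1$ for $k\neq0$.
\end{proof}

\begin{Lemma}\label{lem:post}
Let $v_0=P\varphi$ and $v_1,\dots,v_N\in V_n$ satisfy $\|v_j\|_{r/2}\le2B$. Suppose that for each $j\ge1$ there is $j'\in\{j-1,j\}$ with
\begin{equation}\label{defect}
\big\|(v_j-v_{j-1})/h-P(\cH[v_{j'}]+f)\big\|_\infty\le Cde^{-rn/2}.
\end{equation}
Then $v=\sum_j\chi_jv_j$ satisfies $\|\cA[v]\|_\infty+\|v_0-\varphi\|_\infty\le Cde^{-rn/4}$.
\end{Lemma}

\begin{proof}
By \eqref{Q} and \eqref{tail}, the functions $(I-P)\varphi$ and $(I-P)(\cH[v_{j'}]+f)$ are bounded by $Cdne^{-rn/2}$.

On the $j$-th time cell let $w=v(\tau)-v_{j'}$. By \eqref{defect} and \eqref{lip}, $\|w\|_\infty\le Chd$. The first partial derivatives of $v(\tau)$ and $v_{j'}$ are bounded by $2B$. So the difference quotients in Lemma~\ref{lem:max} satisfy $|b_l|\le C$ and $|c_l-1|\le C|y|$. Bernstein's inequality in each variable now gives
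\[
\|\cH[v(\tau)]-\cH[v_{j'}]\|_\infty\le C\sum_l\big(\|\partial_lw\|_\infty+\|\partial_l^2w\|_\infty\big)\le Cn^2hd^2\le Cdn^2e^{-rn}.
\]
Adding these bounds to \eqref{defect} proves the lemma.
\end{proof}

If such $v_j$ exist for all large $n$, the closure argument produces a solution $u$, and \eqref{comp} gives $\|v-u\|_\infty\le Cde^{-rn/4}$. For both algorithms it therefore suffices to verify the hypotheses of Lemma~\ref{lem:post} with probability $1-\delta$, and to bound the cost.

\subsection{Proof of Theorem \ref{thm:train}}

\textbf{Number of neurons.}
A connected subgraph with $c$ edges has at most $c+1$ vertices and is covered by a walk of length $2c$. There are at most $dD^{2c}$ such walks. At most $2^{c+1}\binom{n+1}{c+1}$ vectors in $\mathbb Z^{c+1}$ have $\ell^1$-norm at most $n-c$. Summing over $c$ gives $|\Lambda_n|\le d(1+2D^2)^{n+1}$. The same argument enumerates $\Lambda_n$.

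\medskip\noindent\textbf{The iteration.}
Write $v_j=u_\theta(t_j,\cdot)$ and
\[
R_j=-(v_j-v_{j-1})/h+P(\cH[v_j]+f),\qquad 1\le j\le N.
\]
The basis $(\phi_p)$ is orthonormal, so one step of Algorithm~1 is
\begin{equation}\label{step}
v_j^+=v_j+\tfrac h2(R_j+\zeta_j)
=\tfrac12(I+h\cL)v_j+\tfrac12v_{j-1}+\tfrac h2\big(P\cN[v_j]+Pf+\zeta_j\big).
\end{equation}
The sampling error $\zeta_j\in V_n$ has conditional mean zero. Put $\zeta_*=he^{-3rn}$. Call a step \emph{good} if $|\hat\zeta_j(k)|\le\zeta_*/|\Lambda_n|$ for all $j$ and $k$. We enlarge $n_0$ so that $ne^{rn}\zeta_*\le B/(2T)$.

\medskip\noindent\textbf{A bound on all iterates.}
Let $a^m_{j,k}$ be the largest value of $|\hat v_j(k)|$ among the iterates $0,\dots,m$. We claim that, if the first $m$ steps are good,
\begin{equation}\label{apriori}
\|a_j^m\|_{r_j}\le\tfrac32B\qquad(0\le j\le N).
\end{equation}
This holds for $m=0$, because initially every $v_j$ equals $P\varphi$. Assume it for $m$, and let the next step be good. For $j\ge1$ and $k\in\Lambda_n$ put
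\[
b_k=a^m_{j-1,k}+h\big(Q(a_j^m)_k+|\hat f(k)|+\zeta_*/|\Lambda_n|\big).
\]
By \eqref{step} and \eqref{small}, each of the iterates $1,\dots,m+1$ satisfies
\[
|\hat v_j(k)|\le\tfrac12(1+h\gamma)a^{m+1}_{j,k}+\tfrac12b_k .
\]
So does iterate $0$, for which $v_j=v_{j-1}$. Taking the maximum over the iterates gives $(1-h\gamma)a^{m+1}_{j,k}\le b_k$.

We have $\|a_j^m\|_{r_{j-1}}\le\frac32Be^{4h\gamma n}\le2B$, so \eqref{Q} applies to $a_j^m$ with $r'=r_{j-1}$. Multiply the last inequality by $|k_i|e^{r_{j-1}|k|}$, sum over $k$, and use $a^m\le a^{m+1}$. This gives
\[
\sum_k|k_i|e^{r_{j-1}|k|}\big(1-h\gamma-h\gamma|k|\big)a^{m+1}_{j,k}\le\|a^{m+1}_{j-1}\|_{r_{j-1},i}+h\|f\|_r+\frac{hB}{2T}.
\]
For $1\le|k|\le n$, the bracket is at least $1-2h\gamma|k|\ge e^{-4h\gamma|k|}$. The left side is therefore at least $\|a_j^{m+1}\|_{r_j,i}$. Iterating in $j$ and using \eqref{data} proves \eqref{apriori} for $m+1$.

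\medskip\noindent\textbf{Decay of the residual.}
Let $w_j=R_j+\zeta_j$ and $w_0=0$. By \eqref{step},
\[
R_j^+=\tfrac12(I+h\cL)w_j+\tfrac12w_{j-1}+P\big(\cN[v_j^+]-\cN[v_j]\big)-\zeta_j .
\]
Put $\mu=h\gamma n$. As long as all steps are good, \eqref{small}, \eqref{lip} and \eqref{apriori} give
\[
\|R_j^+\|_W\le\tfrac12(1+2\mu)\|w_j\|_W+\tfrac12\|w_{j-1}\|_W+\zeta_* .
\]
Hence $E=\max_j(1-4\mu)^j\|R_j\|_W$ satisfies $E^+\le(1-\mu)E+2\zeta_*$. Initially $E\le Cd$. Also $(1-4\mu)^{-N}\le e^{8\mu N}=e^{rn}$. After $m$ good steps we therefore have
\begin{equation}\label{res}
\max_j\|R_j\|_W\le e^{rn}\big(Cde^{-\mu m}+2\zeta_*/\mu\big).
\end{equation}
For $m=16N$ we have $\mu m=2rn$, and the right side is at most $Cde^{-rn}$. This is \eqref{defect} with $j'=j$.

\medskip\noindent\textbf{Sampling and cost.}
Suppose all earlier steps were good. By \eqref{res} and \eqref{lip}, $|\partial_tu_\theta|\le Cde^{rn}$. By \eqref{apriori} and Taylor's formula, the remaining terms in the square bracket of $\mathcal G_\xi$ are bounded by $Cd$. Conditionally on the past, $\hat\zeta_j(k)$ is thus an average of $M$ independent centered variables bounded by $CNde^{rn}\le C^nd^2$.

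The tolerance $\zeta_*/|\Lambda_n|$ is at least $C^{-n}d^{-2}$. Over all steps there are $16N^2|\Lambda_n|\le C^nd^3$ coefficients to control. Apply Hoeffding's inequality to real and imaginary parts, and take a union bound over the first bad step. For the stated $M$, all steps are good with probability at least $1-\delta$. Lemma~\ref{lem:post} then gives \eqref{err}.

Error $\varepsilon$ requires only $n=O(\log(2d/\varepsilon))$. For this $n$, the quantities $N$, $M$ and $|\Lambda_n|$ are polynomial, and hence so is the cost. \qed

\subsection{Proof of Proposition \ref{prop:dense}}\label{sec:dense}

Take $n\ge n_0$ and $S=\lceil C^nd^5\log(2/\delta)\rceil$. We prove by induction on $j$ that \eqref{defect} holds with $j'=j-1$ and that
\[
\|v_j\|_{r_j}\le\|\varphi\|_r+jh\big(\|f\|_r+B/T\big)\le2B,
\]
allowing a failure probability $\delta/N$ at each step. Condition on $v_{j-1}$. The induction hypothesis gives $Z\le Cd$.

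The seminorm $\|v_j\|_{r_j,i}$ is at most the average of $S$ independent copies of $Z|k_i|e^{r_j|k|}\mathbf 1_{\{|k|\le n\}}$. These variables lie in $[0,C^nd]$. By \eqref{small} and \eqref{Q}, their mean is at most
\[
\sum_k|k_i|e^{r_j|k|}\big(1+h\gamma+h\gamma|k|\big)|\hat v_{j-1}(k)|+h\|f\|_r\le\|v_{j-1}\|_{r_{j-1},i}+h\|f\|_r .
\]
We have $hB/T\ge C^{-n}/d$. By Hoeffding's inequality, none of the $d$ averages exceeds its mean by more than $hB/T$, except with probability $\delta/(2N)$. This proves the seminorm bound.

The conditional mean of $v_j$ equals $v_{j-1}+hP(\cH[v_{j-1}]+f)$, apart from the discarded terms with $q>n$. Since $\|\partial_lv_{j-1}\|_W\le2Be^{-r/2}$, their mass is at most
\[
hd\sum_{q>n}\kappa_q(2Be^{-r/2})^q\le Chde^{-rn/2}.
\]
Each sampled function is bounded by $Z$ and is $Zn$-Lipschitz for the $\ell^\infty$ distance. Apply Hoeffding's inequality with tolerance $\frac12hde^{-rn}\ge C^{-n}$ on a sufficiently fine grid of $\T^d$. A grid with $(C^nd)^d$ points suffices. Except with probability $\delta/(2N)$, the function $v_j$ is then uniformly within $hde^{-rn}$ of its conditional mean. This gives \eqref{defect}.

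Lemma~\ref{lem:post} now applies. Each draw costs a polynomial in $d,n,S,S_0$, and $n=O(\log(2d/\varepsilon))$ suffices. \qed

\subsection{Proof of Proposition \ref{prop:anal}}

We begin with (a), and first assume that $\sigma>0$ and that $\nu$ is finite. Then \eqref{pide} is a semilinear heat equation. It has a solution, smooth in $(\tau,x,s)$, for as long as the solution and its gradient stay bounded \cite[Ch.~3]{Henry}. Fix $s\in[0,1]$ and write $u=u_s$. Let $\partial_0=\lambda\partial_s$, where $\lambda\in(0,1]$ is chosen below.

For $i=0,\dots,d$, the function $p_i=\partial_iu$ solves
\begin{equation}\label{lin}
\partial_\tau p_i=\cM p_i+\partial_i(sf),
\end{equation}
where $\cM$ has coefficients $b_l=H'(p_l)$ and $c_l=\ell'(\Delta_{l,y}u)\ge0$. Lemma~\ref{lem:max} gives
\begin{equation}\label{first}
\|p_i\|_\infty\le B\quad(i\ge1),\qquad \|u\|_\infty\le dB,\qquad\|\partial_su\|_\infty\le dB.
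\end{equation}
The solution therefore exists on $[0,T]$, and $|\Delta_{l,y}u|\le B|y|$.

\medskip\noindent\textbf{A closed hierarchy.}
For $\mathbf j\in\{0,\dots,d\}^m$ write $\partial_{\mathbf j}=\partial_{j_1}\cdots\partial_{j_m}$. For $m\ge1$ set
\[
a_m(\tau)=\max_{1\le i\le d}\ \sum_{\mathbf j\in\{0,\dots,d\}^m}\|\partial_{\mathbf j}p_i(\tau)\|_\infty .
\]
Use Fa\`a di Bruno's formula and $\|\Delta_{l,y}g\|_\infty\le|y|\|\partial_lg\|_\infty$. For each $l\ge1$ we get
\[
\sum_{\mathbf j\in\{0,\dots,d\}^m}\Big(\|\partial_{\mathbf j}b_l\|_\infty+\int|y|\,\|\partial_{\mathbf j}c_l\|_\infty\,\nu(dy)\Big)\le\beta_m:=\sum_{\Pi}K_{|\Pi|+1}\prod_{I\in\Pi}a_{|I|},
\]
where $\Pi$ runs over the partitions of $\{1,\dots,m\}$.

Apply $\partial_{\mathbf j}$ to \eqref{lin}. The terms in which no derivative falls on a coefficient form $\cM\partial_{\mathbf j}p_i$. Apart from the source, the remaining terms are
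\begin{equation}\label{comm}
\sum_{\emptyset\ne I\subseteq\{1,\dots,m\}}\sum_{l=1}^d\Big(\partial_{\mathbf j_I}b_l\;\partial_l\partial_{\mathbf j_{I^c}}p_i+\int\partial_{\mathbf j_I}c_l\;\Delta_{l,y}\partial_{\mathbf j_{I^c}}p_i\,\nu(dy)\Big).
\end{equation}
Let $i\ge1$, take supremum norms, and sum over $\mathbf j$. For fixed $l$, the sum over $\mathbf j_I$ contributes at most $\beta_{|I|}$. The remaining sum over $l$ and $\mathbf j_{I^c}$ is at most $a_{m-|I|+1}$. In particular, the sum over $l$ produces no factor $d$. Lemma~\ref{lem:max} gives
\begin{equation}\label{hier}
a_m(\tau)\le a_m(0)+\int_0^\tau\Big(\sum_{q=1}^m\binom mq\beta_qa_{m-q+1}+f_m\Big),
\end{equation}
where $f_m$ is defined like $a_m$, with $sf$ in place of $u$.

\medskip\noindent\textbf{A one-dimensional majorant.}
For purely spatial multi-indices of length $m$,
\[
\sum_{\mathbf j}\|\partial_{\mathbf j}\partial_i\varphi\|_\infty\le\sum_k|k_i||k|_1^m|\hat\varphi(k)|\le m!\,r^{-m}B .
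\]
The same bound holds for $Tf$. Let $\ll$ denote coefficientwise inequality of power series. The data are linear in $s$, so $\sum_m a_m(0)z^m/m!\ll A_0$ and $\sum_m f_mz^m/m!\ll F$, where
\begin{align*}
A_0(z)&=(J_\varphi+\lambda B)z+B(1+r)\sum_{m\ge2}(z/r)^m,\\
F(z)&=(J_f+\lambda B/T)z+(B/T)(1+r)\sum_{m\ge2}(z/r)^m.
\end{align*}
Put
\[
A(\tau,z)=\sum_{m\ge1}a_m(\tau)\frac{z^m}{m!},\qquad G(w)=\sum_{q\ge1}K_{q+1}\frac{w^q}{q!}.
\]
By analyticity $K_q\le C^qq!$, so $G$ converges near zero. The composition formula for exponential generating functions gives $\sum_m\beta_mz^m/m!=G(A)$. Thus \eqref{hier} becomes the inequality of formal series
\begin{equation}\label{maj}
A(\tau)\ll A_0+\int_0^\tau\big(G(A)\,\partial_zA+F\big).
\end{equation}

Since $T<T_*$, we can fix $\lambda$ so small that the solution of
\[
\dot a=Ka^2+F'(0),\qquad a(0)=A_0'(0),
\]
is finite on $[0,T]$. We solve $\partial_\tau\bar A=G(\bar A)\partial_z\bar A+F$ with $\bar A(0)=A_0$ along the characteristics
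\[
\dot z=-G(w),\qquad\dot w=F(z),\qquad z(0)=\zeta,\quad w(0)=A_0(\zeta).
\]
The origin is a rest point. So, for small complex $\zeta$, the characteristics exist on $[0,T]$ and are holomorphic in $\zeta$. Linearizing at the origin gives
\[
\partial_\zeta z(\tau,0)=\exp\Big(-K\int_0^\tau a\Big)>0 .
\]
By the inverse function theorem and compactness of $[0,T]$, there is $\rho_0\in(0,1]$ such that $\bar A(\tau,\cdot)$ is holomorphic and bounded by $1$ on $|z|\le\rho_0$ for all $\tau\le T$. The number $\rho_0$ does not depend on $d$.

The coefficient of $z^m$ in $G(A)\partial_zA$ is a polynomial in $a_1,\dots,a_m$ with nonnegative coefficients. For $m\ge2$ it is affine in $a_m$. Comparison with the Riccati equation for $m=1$, followed by induction and Gronwall's lemma, turns \eqref{maj} into $A\ll\bar A$. Hence $a_m\le m!\rho_0^{-m}$.

\medskip\noindent\textbf{Derivatives in $s$.}
Now take $i=0$ and $\mathbf j=(0,\dots,0)$ of length $m\ge1$. The initial value and the source vanish. In \eqref{comm} we have $\|\partial_l\partial_0^{m-q}p_0\|_\infty\le a_{m-q+1}$ for each $l$. Therefore
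\begin{equation}\label{sder}
\|\partial_0^{m+1}u(\tau)\|_\infty\le d\int_0^\tau\sum_{q=1}^m\binom mq\beta_qa_{m-q+1}\le d\,\partial_z^m\bar A(\tau,0)\le d\,m!\,\rho_0^{-m}.
\end{equation}

\medskip\noindent\textbf{Removing the regularization.}
For general $\sigma$ and $\nu$, apply the above with $\sigma^2+\epsilon$ and $\nu\mathbf 1_{\{|y|>\epsilon\}}$, keeping the constants $K_q$ of the original equation. All derivatives in $(x,s)$ are bounded uniformly in $\epsilon$. The residuals in the original equation therefore tend to zero uniformly. By the closure argument, the approximations converge to a solution $u_s$, and the derivative bounds pass to the limit.

By \eqref{first} and \eqref{sder}, the map $s\mapsto u_s(t,x)$ is real analytic on $[0,1]$. Its Taylor series at each point converges on the disc of radius $\rho=\lambda\rho_0/2$ and is bounded there by $Cd$. These series agree on overlaps, which proves the proposition under (a).

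\medskip\noindent\textbf{Case (b).}
We may take $J_f=B/(rT)$. Divide $[0,T]$ into a fixed number of intervals, each shorter than
\[
\int_{J_*+1}^\infty\frac{da}{Ka^2+J_f+1},
\]
and repeat the argument on each in turn. At the start of an interval, the previous one supplies $a_m\le m!\rho_0^{-m}$ for all $m$. Decreasing $\lambda$ preserves these bounds. By hypothesis, the purely spatial part of $a_1$ is at most $J_*$. So decreasing $\lambda$ by a constant factor achieves $a_1\le J_*+1$ and $F'(0)\le J_f+1$. We then restart with
\[
A_0(z)=(J_*+1)z+\sum_{m\ge2}(z/\rho_0)^m .
\]
By uniqueness, the solution constructed on the new interval is $u_s$. The bounds \eqref{first} persist. The bound \eqref{sder} acquires an initial term of the same form from the previous interval. As the number of intervals is fixed, the conclusion follows as before. \qed

\subsection{Proof of Lemma \ref{lem:extra}}

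Let $a=\rho/4$, $b=1-e^{-1-1/a}$ and $\Phi(z)=-a\log(1-bz)$. On the closed unit disc,
\[
|\operatorname{Im}\Phi|\le a\pi/2,\qquad-a\log2\le\operatorname{Re}\Phi\le1+a,
\]
so $\Phi$ takes values in $\Omega_\rho$. Also $\Phi(0)=0$ and $\Phi(z_*)=1$ for $z_*=(1-e^{-1/a})/b\in(0,1)$. Choose $\bar z\in(0,z_*)$ so small that $\Phi(\bar z)\le\bar s$ and $\omega:=z_*/(1-\bar z)<1$. Set
\[
z_j=\frac{j\bar z}m,\qquad s_j=\Phi(z_j),\qquad c_j=\prod_{i\ne j}\frac{z_*-z_i}{z_j-z_i}.
\]
Hermite's remainder formula for polynomial interpolation gives
\[
F(1)-\sum_jc_jF(s_j)=\frac1{2\pi\ii}\oint_{|z|=1}\prod_{j=0}^m\frac{z_*-z_j}{z-z_j}\cdot\frac{F(\Phi(z))}{z-z_*}\,dz .
\]
The modulus of the right side is at most $\omega^{m+1}\sup|F|/(1-z_*)$. Finally,
\[
\sum_j|c_j|\le\Big(\frac m{\bar z}\Big)^m\sum_j\frac1{j!(m-j)!}\le\Big(\frac{2e}{\bar z}\Big)^m .
\]
This proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:main}}

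Since $\Gamma(z)\to0$ as $z\downarrow0$, there is $\bar s\in(0,1]$ with $8T\,\Gamma(2\bar sB)\le r$. For $s\le\bar s$, the data $(s\varphi,sf)$ satisfy \eqref{data} and \eqref{weak} with $\bar sB$ in place of $B$. By Proposition~\ref{prop:anal} and Lemma~\ref{lem:extra}, some $m=O(\log(2d/\varepsilon))$ gives
\[
\Big\|u-\sum_{j=0}^mc_ju_{s_j}\Big\|_\infty\le\varepsilon/2 .
\]
Approximate each $u_{s_j}$ by a network $U_j$, with error $\varepsilon/(2\sum_i|c_i|)$ and failure probability $\delta/(m+1)$. Use Proposition~\ref{prop:dense} for (i) and Theorem~\ref{thm:train} for (ii). Then $U=\sum_jc_jU_j$ has error at most $\varepsilon$. Because $\sum_i|c_i|\le C^m$ is polynomial in $d/\varepsilon$, the total cost is polynomial. \qed

\subsection{Proof of Theorem \ref{thm:hard}}

We use the following result of Berman and Karpinski \cite{BeK}. There is $c_0>0$ such that it is NP-hard to approximate the size $\operatorname{MC}$ of a maximum cut of a $3$-regular graph on $d$ vertices within additive error $c_0d$.

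\medskip\noindent\textbf{The instance.}
Put $J_\varphi=\sqrt\vartheta$ and fix a rational $J_0\in(1,J_\varphi)$. For a $3$-regular graph with edge set $\mathcal E$ and a rational $\beta\in(0,(J_\varphi-J_0)/6]$, let
\[
\varphi(x)=J_0\sum_i\cos x_i+\beta\sum_{\{i,j\}\in\mathcal E}\sin x_i\sin x_j .
\]
Then $[\varphi]\le J_0+6\beta\le J_\varphi$, and \eqref{data} holds with $r=1$ and $B=e^3J_\varphi$.

Under \eqref{hjb}, the substitution $e^{-\eta u}$ turns \eqref{pide} into the backward equation of a process with independent L\'evy coordinates. Each coordinate has Gaussian variance $\sigma^2$ and L\'evy measure $\nu$. So the solution exists, and
\[
u(0,0)=-\eta^{-1}\log\E\, e^{-\eta\varphi(Y_1,\dots,Y_d)},
\]
where the $Y_i$ are independent copies of the symmetric time-one increment $Y$.

Consider $g(y)=y^2/2+J_0\cos y$. Its global minimizers lie in $[-\pi,\pi]$. Since $J_0>1$ and $\sin y/y$ decreases on $(0,\pi]$, they are exactly two points $\pm y_*$ with $0<y_*<\pi$. Put
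\[
\alpha=\sin y_*>0,\qquad e_*(y)=\big||\sin y|-\alpha\big|,\qquad Z_\pm=\E\exp\big(-\eta J_0\cos Y\pm3\eta\beta\,e_*(Y)\big).
\]

\medskip\noindent\textbf{Reduction to a cut.}
By symmetry we may write $\sin Y_i=\varsigma_i|\sin Y_i|$, with independent fair signs $\varsigma_i$ that are independent of all $(\cos Y_j,|\sin Y_j|)$. Each vertex has degree three, so
\[
\Big|\sum_{\mathcal E}\sin Y_i\sin Y_j-\alpha^2\sum_{\mathcal E}\varsigma_i\varsigma_j\Big|\le3\sum_ie_*(Y_i).
\]
The minimum of $\sum_{\mathcal E}\varsigma_i\varsigma_j$ is $3d/2-2\operatorname{MC}$, and it is attained with probability at least $2^{-d}$. Hence
\[
2^{-d}Z_-^d\le e^{-\eta\beta\alpha^2(2\operatorname{MC}-3d/2)}\;\E\, e^{-\eta\varphi(Y_1,\dots,Y_d)}\le Z_+^d .
\]
Taking logarithms gives
\begin{equation}\label{cut}
\Big|u(0,0)+\frac d\eta\log Z_-+\beta\alpha^2\Big(2\operatorname{MC}-\frac{3d}2\Big)\Big|\le\frac d\eta\log\frac{2Z_+}{Z_-}.
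\end{equation}

\medskip\noindent\textbf{Choice of parameters.}
First let $Y$ be Gaussian with variance $1/\eta$. By Laplace's method,
\[
\lim_{\eta\to\infty}\frac1\eta\log\frac{2Z_+}{Z_-}=\min(g+3\beta e_*)-\min(g-3\beta e_*).
\]
The function $e_*$ is bounded and continuous, and it vanishes at $\pm y_*$. So the right side is $o(\beta)$ as $\beta\downarrow0$. We can therefore fix first $\beta$ and then $\eta$ such that
\begin{equation}\label{gap}
\frac1\eta\log\frac{2Z_+}{Z_-}<c:=\frac{c_0\beta\alpha^2}2 .
\end{equation}
For any admissible pair $(\sigma,\nu)$, the characteristic exponent of $Y$ at $z$ differs from $z^2/(2\eta)$ by at most $y_0^2z^4/\eta$. As $y_0\downarrow0$, the law of $Y$ thus converges weakly to the Gaussian law, uniformly over admissible pairs. The integrands defining $Z_\pm$ are bounded and continuous. So \eqref{gap} holds for all admissible pairs once $y_0$ is small. We decrease $y_0$ further so that
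\[
K\le\eta\sigma^2+\eta m_2e^{\eta By_0}\le e^{\eta By_0}\le\sqrt\vartheta .
\]
Then $KJ_\varphi T\le\vartheta$.

Finally, fix a rational number within $c$ of $\eta^{-1}\log Z_-$. It does not depend on the graph. By \eqref{cut} and \eqref{gap}, an approximation of $u(0,0)$ within $cd$ determines $\operatorname{MC}$ within $3cd/(2\beta\alpha^2)<c_0d$. \qed

\end{document}
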